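# Symmetric Weights Delay Structural Target Control of Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of steps needed to steer a set of target states in a linear network with unknown link weights. Li, Chen, Pequito, Pappas and Preciado showed that requiring the weights of an undirected network to be symmetric never destroys structural target controllability. We show that this result does not extend to finite horizons, even up to lower-order terms. For arbitrarily large $t$, we construct a two-input network whose targets can be steered in $t$ steps when the two directions of each link carry independent generic weights, whereas every symmetric choice of weights needs at least $7t/6-1/2$ steps. We then bound such delays from above. In a structurally target controllable undirected network, generic symmetric weights steer $k$ targets within distance $d$ of the inputs in $d+2k-2$ steps, and this bound is sharp for $d\ge2$. Hence the worst-case delay is linear in $t$ for every fixed number $m\ge 2$ of inputs. Finally, for any number of inputs, symmetry costs at most a factor $20(1+\log_2 k)$, provided that the network is bipartite or every target has a self-loop.

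## I. Introduction

The links of a large network are usually easier to identify than their weights. Structural controllability, introduced by Lin [1], therefore asks which control tasks are feasible for almost all weights on a given graph. In the classical theory all weights are independent. In an undirected network the two directions of a link share one weight, and one wants to know what this constraint costs.

So far, the structural theory has found no cost. The graph conditions in [2] and [3] show that symmetry does not affect structural controllability. Li et al. [4] proved the corresponding result for *target controllability* [5], in which only selected states are steered. Their criterion consists of input-reachability and Hall's condition, and both are also necessary when the weights are independent. Output controllability of generically diagonalizable systems was later studied in [6].

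These results put no limit on the number of steps, and finite horizons are less well understood. Partitions into cacti were used in [7] to bound the time to control, but an exact graph characterization of the structural controllability index is lacking; see [8]. Disjoint paths in a time-expanded graph give an upper bound on the rank [9], and Poljak [10] showed that time-invariant and time-varying directed networks can differ at a finite horizon. Symmetric networks are also known to obey lower bounds on control energy [11]. To our knowledge, no earlier work shows that symmetry can lower the generic rank of a truncated target controllability matrix.

In this paper we establish three results. First, we construct networks in which symmetry lengthens the steering time by an asymptotic factor of at least $7/6$. Their state graphs have one cycle and maximum degree three. Independent time-invariant weights attain the counting bound in these networks, so the entire loss is due to symmetry. Second, we find the optimal horizon that can replace the number of states in the rank test of [4], in terms of the number of targets and their distance from the inputs. This shows that our delay has the correct order for a fixed number of inputs. Third, for bipartite networks and for networks with self-loops at the targets, we bound the loss by a logarithmic factor, whatever the number of inputs.

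Sections II and III fix the notation and the problem. Section IV states the results, Section V works through examples, and Section VI lists what remains open. Proofs are deferred to the Appendix.

## II. Notation and Preliminaries

Let $\bar A\in\{0,\star\}^{n\times n}$ and $\bar B\in\{0,\star\}^{n\times m}$. A *realization* $(A,B)$ replaces each $\star$ by a real number, possibly zero. It is *symmetric* if $A=A^\top$. We write $e_i$ for a standard basis vector and $(s)_+=\max\{s,0\}$.

The *system digraph* $\mathcal D$ has $n$ state vertices and $m$ input vertices. It has an arc from a state $w$ to a state $v$ if $\bar A_{vw}=\star$, and an arc from the input $u_i$ to $v$ if $\bar B_{vi}=\star$. The set of in-neighbours of a set $\mathcal S$ of states, inputs included, is $\mathcal N(\mathcal S)$. The *distance* of a state is the least number of arcs on a path to it from an input.

When $\bar A=\bar A^\top$, the arcs between states form an undirected *state graph*. Its edges between distinct vertices are called *links*. Self-loops are allowed, but a bipartite state graph has none.

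## III. Problem Statements

Let $\mathcal T$ be a set of $k\ge1$ states, called *targets*, and let $C_{\mathcal T}$ be the $k\times n$ matrix that selects them. We consider

$$x(j+1)=Ax(j)+Bu(j),\qquad j<0. \tag{1}$$

An input has *horizon* $t$ if $u(j)=0$ for $j<-t$. The system starts at rest, so $x(j)=0$ for $j\le -t$. The map from $(u(-1),\dots,u(-t))$ to $C_{\mathcal T}x(0)$ has matrix

$$Q_t(A,B)=C_{\mathcal T}\,[B,AB,\dots,A^{t-1}B].$$

**Assumption 1.** The pattern is undirected, that is, $\bar A=\bar A^\top$.

**Definition 1 (Steering times).** Let $r_{\rm ind}(t)$ be the maximum rank of $Q_t$ over all realizations, and let $r_{\rm sym}(t)$ be the maximum over symmetric realizations. Let $\tau_{\rm ind}$ and $\tau_{\rm sym}$ be the least $t$ for which the respective rank is $k$, or $\infty$ if there is none.

Each maximum is attained outside a proper variety of its parameter space. Thus these quantities describe both the best weights and almost all weights. Clearly $\tau_{\rm ind}\le\tau_{\rm sym}$. Structural target controllability in the sense of [4] means $\tau_{\rm sym}<\infty$.

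**Problem 1.** Determine whether $\tau_{\rm sym}$ can exceed $\tau_{\rm ind}$ and, if so, by how much.

## IV. Main Results

We begin with the result whose limits we are testing. Lemmas 1 and 2 then isolate an obstruction caused by symmetry, which yields the lower bound in Theorem 1. Lemmas 3 and 4 construct fast symmetric realizations, which yield the upper bounds in Theorems 2 and 3.

**Proposition 1 ([4, Theorem 2]).** *Under Assumption 1, $\tau_{\rm sym}<\infty$ if and only if*

1. *every target has finite distance, and*
2. *$|\mathcal N(\mathcal S)|\ge|\mathcal S|$ for all $\mathcal S\subseteq\mathcal T$.*

Both conditions are also necessary for $\tau_{\rm ind}<\infty$. An unreachable target gives a zero row of $Q_t$. Moreover, the rows $\mathcal S$ of $Q_t$ factor through the rows $\mathcal S$ of $[A,B]$, which have at most $|\mathcal N(\mathcal S)|$ nonzero columns. The two steering times are therefore finite together. Applying this to subsets of $\mathcal T$ gives $r_{\rm sym}(t)=r_{\rm ind}(t)$ for all $t\ge n$.

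### A. A Linear Delay Caused by Symmetry

For $N\ge1$, define the network $\mathcal R_N$ as follows.

- **States.** There is a cycle $(a,v_1,\dots,v_{2N},b,a)$, and there are three paths $(p_1,\dots,p_{4N})$, $(q_1,\dots,q_{4N})$ and $(s_1,\dots,s_{4N})$. The only other links are $\{a,p_1\}$ and $\{b,q_1\}$. There are no self-loops.
- **Inputs.** The input $u_1$ acts on $a$ and $b$. The input $u_2$ acts on $a$ and $s_1$.
- **Targets.** These are all vertices of the cycle, the $p_i$ and $q_i$ with $i$ odd, and the $s_i$ with $i$ even. Thus $k=8N+2$.

The three paths record $x_a$, $x_b$ and $u_2$ at every second step. We call an input *quiet* if they have nothing to record:

$$u_2(j)=x_a(j+1)=x_b(j+1)=0\quad\text{for every even } j<0. \tag{2}$$

Let $\xi=(x_{v_1},\dots,x_{v_{2N}})^\top$, and let $P$ be the principal submatrix of $A$ on $v_1,\dots,v_{2N}$. Under quiet inputs, $\xi$ evolves as a single-input system.

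**Lemma 1.** *Consider a realization of $\mathcal R_N$ with $A_{ab}A_{ba}\ne0$, and set*

$$\delta=\frac{A_{v_1a}A_{bv_{2N}}}{A_{ba}},\qquad \delta'=\frac{A_{v_{2N}b}A_{av_1}}{A_{ab}},$$

$$F=P\left(P-\delta\, e_1e_{2N}^\top-\delta' e_{2N}e_1^\top\right),\qquad 
f=-P\left(\frac{A_{v_1a}B_{b1}}{A_{ba}}\,e_1+\frac{A_{v_{2N}b}B_{a1}}{A_{ab}}\,e_{2N}\right).$$

*Under a quiet input, all targets on the three paths vanish at time $0$, and*

$$\xi(j+2)=F\xi(j)+f\,u_1(j)\quad\text{for every even } j<0. \tag{3}$$

The matrix $F$ acts separately on the odd and the even coordinates of $\xi$. Symmetry forces these two halves to have the same characteristic polynomial, so one input cannot control both.

To compare, let $(A^*,B^*)$ be the realization in which every $\star$ equals $1$, except that

$$A^*_{av_1}=A^*_{ap_1}=A^*_{bq_1}=0,\qquad A^*_{p_ip_{i+1}}=A^*_{q_iq_{i+1}}=A^*_{s_is_{i+1}}=0\quad(1\le i<4N).$$

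**Lemma 2.** *For every symmetric realization with $A_{ab}\neq0$, the vectors $f,Ff,F^2f,\dots$ span a space of dimension at most $N$. For $(A^*,B^*)$, they span $\mathbb R^{2N}$.*

**Theorem 1.** *For every $N\ge1$, the network $\mathcal R_N$ satisfies $\tau_{\rm ind}=4N+1$ and*

$$r_{\rm sym}(t)\le\lfloor 3t/2\rfloor+N+1\qquad\text{for all } t\ge1. \tag{4}$$

*Consequently,*

$$\frac76\,\tau_{\rm ind}-\frac12\ \le\ \tau_{\rm sym}<\infty .$$

*At the horizon $4N+1$, symmetric weights give rank at most $7N+2$, while generic independent weights give the full rank $8N+2$.*

**Remark 1.** A cycle is indispensable. If the links form a forest, every state matrix with positive weights is diagonally similar to a symmetric one, so $r_{\rm sym}(t)=r_{\rm ind}(t)$ for all $t$.

Shared inputs, on the other hand, are not essential. Replace each $u_i$ by a new non-target state, linked to the vertices on which $u_i$ acted and driven by its own input. The trajectory of the new state can be prescribed freely after one step. Each input then acts on a single vertex, and both steering times increase by exactly one.

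**Remark 2.** The delay also matters for the continuous-time model $\dot x=Ax+Bu$ used in [4]. Fix a realization, and let $\tau$ be the least $t$ with $\operatorname{rank}Q_t=k$. Taylor expansion of $C_{\mathcal T}e^{As}B$ shows that the smallest eigenvalue of the target Gramian on $[0,\theta]$ has order $\theta^{2\tau-1}$ as $\theta\to0$; compare [12]. In $\mathcal R_N$, symmetry therefore raises the exponent of the worst-case energy of fast control by at least $(4N-2)/3$.

### B. The Optimal Horizon for the Rank Test

Our upper bounds attach the targets to small subgraphs with nonsingular state matrices. These subgraphs are then connected to the inputs by a forest.

**Definition 2 (Cover).** A *block* is a set of states together with a self-loop, a link or an odd cycle that spans it. A *cover* of $\mathcal T$ consists of disjoint blocks and an injective assignment of each target outside the blocks to an input acting on it. Every block of size two must contain a target, and every other block must consist of targets. The *width* of the cover is the least integer $g\ge2$ such that no block has more than $g$ vertices. Its *cells* are the blocks and the remaining states, taken as singletons.

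The next lemma is a variant of the standard cycle decomposition, which is also used in [4].

**Lemma 3.** *If Condition 2 of Proposition 1 holds, then $\mathcal T$ has a cover. If, in addition, the state graph is bipartite or every target has a self-loop, then $\mathcal T$ has a cover of width $2$.*

**Definition 3 (Routing forest).** Given a cover, a *routing forest* selects a family of cells that contains all targets. For each selected cell $Z$, it selects one arc of $\mathcal D$ into $Z$, coming from an input or from another selected cell. The head of this arc is the *entry* of $Z$. We require the following.

- Following the selected arcs backwards from any selected cell leads to an input, its *root*.
- The arc into an assigned target comes from its assigned input.

The *depth* of a cell is the number of selected arcs between it and its root. The depth of a target is the depth of its cell, plus one if the entry of that cell is not a target.

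**Lemma 4.** *Suppose that in some routing forest every target has depth at most $h$ and every input is the root of at most $\kappa$ targets. Then $\tau_{\rm sym}\le h+2\kappa-2$.*

Dividing the network among the inputs follows the idea of [7]. Lemma 4, however, respects symmetry, and it charges an input only for its targets rather than for all the states in its tree.

**Theorem 2.** *Suppose that the conditions of Proposition 1 hold and every target has distance at most $d$. Then*

$$\tau_{\rm sym}\le d+2k-2 .$$

*For all $d\ge2$ and $k\ge1$, some network attains equality. Moreover, every network satisfying the conditions of Proposition 1 has $\tau_{\rm sym}\le(2m+1)\,\tau_{\rm ind}$.*

Fix $m\ge2$. By Theorems 1 and 2, the largest value of $\tau_{\rm sym}-\tau_{\rm ind}$ over $m$-input networks with $\tau_{\rm ind}\le t$ is $\Theta(t)$. For the lower bound with $m>2$, add inputs acting on isolated non-target states.

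### C. Networks with Many Inputs

The factor $2m+1$ can be replaced by a logarithm when the cover needs no long odd cycles.

**Theorem 3.** *If $\tau_{\rm ind}<\infty$ and $\mathcal T$ has a cover of width $g$, then*

$$\tau_{\rm sym}\le 10\,g\,(1+\log_2k)\,\tau_{\rm ind}.$$

*In particular, $\tau_{\rm sym}\le20(1+\log_2k)\,\tau_{\rm ind}$ if the state graph is bipartite or every target has a self-loop.*

The state graph of $\mathcal R_N$ is bipartite. Within that class, Theorem 1 is therefore optimal up to a factor $O(\log k)$, even when the number of inputs is unrestricted.

## V. Illustrative Examples

The network $\mathcal R_1$ has ten targets, and $Q_5$ is a $10\times10$ matrix. Here $F$ is a diagonal $2\times 2$ matrix, and

$$\det[f,Ff]=f_1f_2\,\frac{\pi_--\pi_+}{A_{ab}A_{ba}} .$$

In this formula $\pi_+$ is the product of the weights along $a\to v_1\to v_2\to b\to a$, and $\pi_-$ is the product in the reverse direction. Symmetric weights make these products equal. Theorem 1 gives $\tau_{\rm ind}=5$ and $\tau_{\rm sym}\ge6$.

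For a numerical instance, give the links $\{a,b\}$, $\{a,v_1\}$, $\{v_1,v_2\}$, $\{v_2,b\}$ the weights $1,2,3,5$. Let $B_{a1}=B_{a2}=1$ and $B_{b1}=7$, and choose the other weights arbitrarily. Apply $u(-4)=(1,0)$ and $u(-2)=(21,0)$. Use the inputs at times $-5,-3,-1$ to set $(x_a,x_b)$ at times $-4,-2,0$ to the values below. The remaining entries follow from (1).

| $j$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ |
|---|---|---|---|---|---|
| $(x_a,x_b)$ | $(-7,-1)$ | $(0,0)$ | $(63,9)$ | $(0,0)$ | $(0,0)$ |
| $(x_{v_1},x_{v_2})$ | $(0,0)$ | $(-14,-5)$ | $(-15,-42)$ | $(0,0)$ | $(0,0)$ |

This nonzero input is quiet and leaves all ten targets at zero. Hence $Q_5$ is singular.

Theorem 2 has no analogue without Assumption 1. Let a single input drive one state that feeds two targets, and add a directed path of $L\geq 3$ arcs from the input to the second target. Then $d=k=2$, but the rank of $Q_t$ first reaches two at $t=L$.

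## VI. Conclusions

Symmetry of the weights does not change which target sets can be controlled, but it can lengthen the steering time by a constant fraction. The worst-case delay is linear for each fixed number $m\ge2$ of inputs. The horizon $d+2k-2$ always suffices for a structurally target controllable undirected network.

We have not determined the best constant in Theorem 1, nor whether $\tau_{\rm sym}/\tau_{\rm ind}$ is bounded independently of the number of inputs. Our construction uses non-target states, so it also leaves open whether symmetry can increase the controllability index of the full state.

## Appendix

### A. Proof of Lemma 1

Put $p_0=a$. By (2), $x_{p_0}(j)=0$ for odd $j<0$. For $i\ge1$, the value $x_{p_i}(j)$ is a linear combination of the values $x_{p_{i\pm1}}(j-1)$. Induction on $j$ gives

$$x_{p_i}(j)=0\quad\text{whenever } i+j \text{ is odd and } j\le0 .$$

The same holds for the $q_i$. With $u_2(j)$ in the role of $x_{s_0}(j)$, we likewise get $x_{s_i}(j)=0$ whenever $i\ge1$, $j\le 0$ and $i+j$ is even. Taking $j=0$ proves the first claim.

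Let $j<0$ be even. Then $x_{p_1}(j)=x_{q_1}(j)=u_2(j)=0$, so the conditions $x_a(j+1)=x_b(j+1)=0$ read

$$
\begin{aligned}
A_{ab}\,x_b(j)&=-A_{av_1}\xi_1(j)-B_{a1}u_1(j),\\
A_{ba}\,x_a(j)&=-A_{bv_{2N}}\xi_{2N}(j)-B_{b1}u_1(j).
\end{aligned}\tag{5}
$$

By (1) and (2), we also have

$$\xi(j+1)=P\xi(j)+A_{v_1a}x_a(j)\,e_1+A_{v_{2N}b}x_b(j)\,e_{2N},\qquad \xi(j+2)=P\xi(j+1).$$

Substituting (5) gives (3). ∎

### B. Proof of Lemma 2

For a symmetric realization, $\delta=\delta'$. Both factors of $F$ are then symmetric, and their nonzero entries join indices of opposite parity. Listing the odd indices first, we obtain $N\times N$ matrices $W$ and $V$ with

$$F=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix}\begin{bmatrix}0&V\\V^\top&0\end{bmatrix}
=\begin{bmatrix}WV^\top&0\\0&W^\top V\end{bmatrix}.$$

The matrices $WV^\top$, $V^\top W$ and $(V^\top W)^\top=W^\top V$ have the same characteristic polynomial. It has degree $N$, and it annihilates $F$ by the Cayley–Hamilton theorem. This proves the first claim.

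For $(A^*,B^*)$, the matrix $P$ is the adjacency matrix of a path, $\delta=1$ and $\delta'=0$. Hence

$$F=P^2-e_2e_{2N}^\top,\qquad f=-e_{2N-1}-e_2 .$$

Let $P_{\rm o}$ and $P_{\rm e}$ be the restrictions of $P^2$ to the odd and the even coordinates. They have the forms $WW^\top$ and $W^\top W$, so they share a characteristic polynomial $\chi$. Both are tridiagonal with off-diagonal entries $1$, and so both are controllable from either end coordinate.

The pair $(F,-f)$ is the parallel connection of $(P_{\rm o},e_{2N-1})$ and $(P_{\rm e}-e_2e_{2N}^\top,\,e_2)$. The second pair is controllable because state feedback preserves controllability. Its characteristic polynomial is

$$\chi(z)+e_{2N}^\top\operatorname{adj}(zI-P_{\rm e})\,e_2=\chi(z)+1,$$

since the corner entry of the adjugate is the product of the subdiagonal entries of $P_{\rm e}$. The two controllable pairs thus have disjoint spectra. By the Popov–Belevitch–Hautus test, $(F,f)$ is controllable. ∎

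### C. Proof of Theorem 1

*Independent weights.* The matrix $Q_t$ has $8N+2$ rows and $2t$ columns, so $\tau_{\rm ind}\ge4N+1$. For $t=4N+1$ it is square, and it suffices to show that $Q_t(A^*,B^*)$ has trivial kernel.

Suppose that an input of horizon $4N+1$ gives $C_{\mathcal T}x(0)=0$. The three paths are shift registers:

$$x_{p_i}(0)=x_a(-i),\qquad x_{q_i}(0)=x_b(-i),\qquad x_{s_i}(0)=u_2(-i).$$

Hence (2) holds for $-4N\le j\le-2$. It holds trivially for smaller even $j$, so the input is quiet. By (3),

$$0=\xi(0)=\sum_{i=0}^{2N-1}F^if\,u_1(-2-2i).$$

By Lemma 2, $u_1$ vanishes at all even times. By (3) and (5), $\xi$, $x_a$ and $x_b$ then vanish at all even negative times. The states $x_a$ and $x_b$ also vanish at odd times by (2), and at time $0$ because they are targets. They are therefore identically zero, and so is $\xi$. The equation of $b$ in (1) now gives $u_1\equiv0$, and the equation of $a$ gives $u_2\equiv0$.

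Thus $\tau_{\rm ind}=4N+1$. Proposition 1 and the discussion after it give $\tau_{\rm sym}<\infty$.

*Symmetric weights.* Fix $t$. Since the maximum rank is attained generically, some symmetric realization with $A_{ab}\ne0$ attains $r_{\rm sym}(t)$.

Condition (2) imposes three linear equations on the input for each even $j\in[-t,-2]$. If $t$ is odd, this makes $3(t-1)/2$ equations. If $t$ is even, the three equations for $j=-t$ involve only the two entries of $u(-t)$, so the total rank is at most $3t/2-1$. In both cases, the quiet inputs form a subspace of codimension at most $\lfloor3t/2\rfloor-1$.

On this subspace, the path targets vanish by Lemma 1, and $\xi(0)$ lies in a space of dimension at most $N$ by (3) and Lemma 2. The targets $a$ and $b$ add at most two dimensions. Therefore

$$r_{\rm sym}(t)\le\left(\lfloor3t/2\rfloor-1\right)+N+2,$$

which is (4). Rank $8N+2$ requires $3t/2\ge7N+1$, that is, $t\ge\frac76(4N+1)-\frac12$. Setting $t=4N+1$ in (4) gives the last assertion. ∎

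### D. Proof of Lemma 3

By Hall's theorem, there is an injective map $\mu$ sending each target to one of its in-neighbours. The arcs $v\to\mu(v)$ form disjoint cycles contained in $\mathcal T$, and paths $(t_1,\dots,t_j,y)$ with $t_i\in\mathcal T$ and $y\notin\mathcal T$.

Keep the self-loops and odd cycles as blocks, and split each even cycle into disjoint links. On each path, form the blocks $\{t_1,t_2\},\{t_3,t_4\},\dots$. If $t_j$ is left over, form the block $\{t_j,y\}$ when $y$ is a state, and assign $t_j$ to $y$ when $y$ is an input. The result is a cover.

In a bipartite state graph, all its blocks are links. If every target has a self-loop, these self-loops form a cover by themselves. ∎

### E. Proof of Lemma 4

*Step 1: weights inside the cells.* For a selected cell $Z$, let $e_Z$ be the basis vector of its entry. Put $A_Z=0$ if $Z$ is not a block. For a block, choose a symmetric matrix $A_Z$ with positive weights on the spanning self-loop, link or cycle, and zeros elsewhere, such that $A_Z$ is nonsingular and $(A_Z,e_Z)$ is controllable.

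This is immediate for self-loops and links. For an odd cycle, the determinant is twice the product of the weights. Deleting one link at the entry leaves a path, which is controllable from that end, and controllability persists when the deleted link receives a small positive weight.

For a block, it follows that

$$\text{any $|Z|$ consecutive vectors among } e_Z,\ A_Ze_Z,\ A_Z^2e_Z,\dots \text{ form a basis.} \tag{6}$$

*Step 2: reduction to a cascade.* Given positive numbers $\sigma_Z$ and $\varepsilon$, define a symmetric realization as follows. Use $\sigma_ZA_Z$ on each selected cell. Give weight $\varepsilon$ to both directions of each selected arc between states, and weight $1$ to each selected input arc. Set all other weights to zero.

Let $S$ be diagonal, with entries $\varepsilon^{\operatorname{depth}(Z)-1}$ on each selected cell $Z$ and $1$ elsewhere. Then $S^{-1}B=B$. In $S^{-1}AS$, the cell matrices are unchanged, the selected arcs have weight $1$, and their reversals have weight $\varepsilon^2$. This similarity only rescales the rows of $Q_t$.

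Full row rank is an open condition, so it suffices to prove it for the limit system at $\varepsilon=0$. In that system, different inputs drive disjoint sets of cells. We may therefore fix one input.

*Step 3: the rows.* List the cells that are rooted at this input and contain targets as $Z_1,\dots,Z_r$, with ancestors before descendants. If a target is assigned to the input, list it first. Then $Z_2,\dots,Z_r$ are blocks. Write $\sigma_i=\sigma_{Z_i}$, $k_i=|Z_i\cap\mathcal T|$ and $K_i=k_1+\dots+k_i$, with $K_0=0$. Note that $|Z_i|\le2k_i$ and $K_r\le\kappa$.

Encode the row of a target $v$ by the series $\rho_v(w)=\sum_{j\ge1}(A^{j-1}B)_v\,w^j$. Passing through a cell $Z$ from its entry to a vertex $y\in Z$ multiplies this series by $w\,G_{Z,y}(\sigma_Zw)$, where

$$G_{Z,y}(w)=\sum_{j\ge0}(A_Z^je_Z)_y\,w^j .$$

The weights are positive, so the order of $G_{Z,y}$ at $0$ is the distance from the entry to $y$ inside the cell. This distance is at most $\lfloor|Z|/2\rfloor\le|Z\cap\mathcal T|$. Hence, after dividing rows by nonzero constants, for each target $v\in Z_i$ we have

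$$\rho_v(w)=w^{\ell_i}\,G_{Z_i,v}(\sigma_iw)\prod_{l<i}\psi_{il}(\sigma_lw). \tag{7}$$

Here the $\psi_{il}$ are fixed power series with $\psi_{il}(0)=1$. The exponents satisfy $\ell_1=\operatorname{depth}(Z_1)$ and $\ell_i\le h+K_{i-1}$.

*Step 4: the columns.* We choose sets $J_i$ of $k_i$ integers, all at least $\ell_i$, such that

$$M_i=\left[(A_{Z_i}^{\,j-\ell_i}e_{Z_i})_v\right]_{v\in Z_i\cap\mathcal T,\ j\in J_i}$$

is nonsingular.

If $Z_1$ consists of targets, take $J_1=\{\ell_1,\dots,\ell_1+k_1-1\}$. Otherwise $Z_1$ is a link with one target. Then take $J_1=\{\ell_1\}$ if that target is the entry, and $J_1=\{\ell_1+1\}$ if it is not. In every case, $\max J_1\le h+2K_1-2$.

For $i\ge2$, the interval $[h+2K_{i-1}-1,\ h+2K_i-2]$ contains $2k_i\ge|Z_i|$ integers. They are all at least $\ell_i$, because $K_{i-1}\ge1$. By (6), the interval contains a suitable $J_i$.

Every element of $J_i$ is thus smaller than every element of $J_{i+1}$, and all these sets lie in $[1,h+2\kappa-2]$.

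*Step 5: the determinant.* Let $\Delta_i$ be the minor of the coefficients in (7) with rows from $Z_i,\dots,Z_r$ and columns $J_i\cup\dots\cup J_r$, evaluated at $\sigma_1=\dots=\sigma_{i-1}=0$. It is a polynomial in $\sigma_i,\dots,\sigma_r$. Put $\Delta_{r+1}=1$.

In $\Delta_i$, an entry in a row of $Z_i$ and in column $j$ is a constant times $\sigma_i^{j-\ell_i}$. All other entries are polynomials in $\sigma_i$. The set $J_i$ consists of the $k_i$ smallest column indices. Laplace expansion along the rows of $Z_i$ therefore shows that the coefficient of

$$\sigma_i^{\sum_{j\in J_i}(j-\ell_i)}$$

in $\Delta_i$ is $\pm\det(M_i)\,\Delta_{i+1}$. By downward induction, $\Delta_1$ is a nonzero polynomial. It is therefore nonzero for some positive $\sigma_1,\dots,\sigma_r$, which gives full row rank at the horizon $h+2\kappa-2$. ∎

### F. Proof of Theorem 2

Take a cover from Lemma 3, and select all cells that are reachable from an input. Let the entry of each cell be a vertex of least distance, with ties broken in favour of targets. Select the last arc of a shortest path to that entry. For an assigned target, use the arc from its assigned input.

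The least distance in a cell strictly decreases when a selected arc is followed backwards. We thus obtain a routing forest in which the depth of a cell is at most the distance of its entry. If the entry is not a target, any target in the cell is strictly farther away. Hence all targets have depth at most $d$, and Lemma 4 with $\kappa=k$ gives $\tau_{\rm sym}\le d+2k-2$.

For sharpness, take $k$ disjoint paths with $d\ge2$ vertices each. Let one input act on their first vertices, and let their last vertices be the targets. Each target has a private neighbour, so the conditions of Proposition 1 hold. The column $C_{\mathcal T}A^{j-1}B$ vanishes unless $j\in\{d,d+2,d+4,\dots\}$. Rank $k$ therefore requires $t\ge d+2k-2$.

Finally, in any network satisfying the conditions, every target has distance at most $\tau_{\rm ind}$, and counting columns gives $k\le m\,\tau_{\rm ind}$. The first bound then yields $\tau_{\rm sym}\le(2m+1)\tau_{\rm ind}$. ∎

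### G. Proof of Theorem 3 and related results

We use two published results and one lemma based on linear programming duality. The *congestion* of a flow is the largest amount that visits a node, including flow that starts or ends there.

**Proposition 2 (Lindström [14]).** *In a weighted acyclic digraph, consider the matrix whose entries are the sums of the path weights from $k$ given sources to $k$ given sinks. If its determinant is nonzero, there are $k$ vertex-disjoint paths from these sources to these sinks.*

**Proposition 3 (Chen et al. [13]).** *Suppose that nonnegative supplies at the nodes of a digraph can be routed to a set of $s$ sinks with congestion at most $c$. Then they can be routed with congestion at most $(1+\ln s)c$ by a confluent flow, that is, a flow that leaves each node along at most one arc.*

**Lemma 5.** *Suppose that $k$ unit supplies in a digraph are routed to sinks along paths of at most $t$ arcs, with congestion at most $c$. Then they can be routed fractionally, with congestion at most $2c$, inside an acyclic subgraph whose paths have at most $4t(1+\log_2k)$ arcs.*

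*Proof of Lemma 5.* Among fractional path routings of congestion at most $2c$, choose one of least total length. Let $y_z\ge0$ be optimal dual variables for the node constraints. Define the cost of a path as its number of arcs plus the sum of $y$ over its nodes. Let $\phi(z)$ be the least cost of a path from $z$ to a sink, so that $\phi(z)=y_z$ at sinks.

By complementary slackness, every path carrying flow has least cost, and every node with $y_z>0$ carries $2c$ units. For each arc $(z,z')$,

$$\phi(z)-y_z\le1+\phi(z'), \tag{8}$$

with equality on arcs that carry flow.

For $\theta\ge0$, put $y_z(\theta)=(\phi(z)-\theta)_+-(\phi(z)-y_z-\theta)_+$. This is nonnegative, and it vanishes if $y_z=0$. Along a path $z_0,\dots,z_l$ to a sink,

$$(\phi(z_0)-\theta)_+-\sum_{i=0}^{l}y_{z_i}(\theta)=\sum_{i=0}^{l-1}\Big[(\phi(z_i)-y_{z_i}-\theta)_+-(\phi(z_{i+1})-\theta)_+\Big]. \tag{9}$$

By (8), each bracket is at most $1$, and it is nonnegative on arcs that carry flow.

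Let $\Phi(\theta)$ be the sum of $(\phi-\theta)_+$ over the $k$ supplies, and let $\nu(\theta)$ be the number of supplies with $\phi>\theta$. Sum (9) first over the optimal routing, and then over the given paths of the supplies with $\phi>\theta$. This gives

$$2c\sum_zy_z(\theta)\ \le\ \Phi(\theta)\ \le\ t\,\nu(\theta)+c\sum_zy_z(\theta).$$

Thus $\Phi(\theta)\le2t\,\nu(\theta)$. Since also $\Phi(\theta)\ge4t\,\nu(\theta+4t)$, we get $\nu(\theta+4t)\le\nu(\theta)/2$. As $\nu(0)\le k$, every supply has $\phi\le4t(1+\log_2k)$.

The function $\phi$ is nonnegative and drops by at least one along each arc that carries flow. The support of the optimal routing is therefore the required subgraph. ∎

*Proof of Theorem 3.* Let $t=\tau_{\rm ind}$. Form the time-expanded digraph, with copies of the inputs at times $-t,\dots,-1$ and copies of the states at times $-t+1,\dots,0$. Each arc of $\mathcal D$ advances time by one. The entries of $Q_t$ are the path sums from the input copies to the targets at time $0$. By Proposition 2, there are vertex-disjoint paths from input copies to all these targets.

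Project these paths to $\mathcal D$, contract each cell to one node, reverse the arcs, and shortcut repeated nodes. Each target now has a path of at most $t$ arcs from its cell to an input. Every vertex of $\mathcal D$ has $t$ copies and every cell has at most $g$ vertices, so the congestion is at most $gt$. Keep only the union of these paths. It has at most $k$ sinks, all of them inputs.

Apply Lemma 5, and then apply Proposition 3 inside the resulting acyclic subgraph. We obtain a forest of cells that contains all targets. Its cells have depth at most $4t(1+\log_2k)$, and each input is the root of at most $2gt(1+\ln k)$ targets.

To obtain a routing forest, attach each assigned target directly to its assigned input. No depth increases. Each input gains at most one subtree, which is part of an old tree, so the bound on its number of targets at most doubles. Lemma 4 thus applies with

$$h\le4t(1+\log_2k)+1,\qquad \kappa\le4gt(1+\ln k).$$

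Since $g\ge2$, it gives

$$\tau_{\rm sym}\le(4+8g)\,t\,(1+\log_2k)\le10\,g\,t\,(1+\log_2k).$$

The last assertion follows from Lemma 3. ∎
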